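\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\avg}{avg}
\numberwithin{equation}{section}
\title{Graph-by-Graph Lower Bounds for\\Matroid Coverage from Threshold Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Weighted edge coverage under a matroid constraint can be approximated within $1-\tau$ in time roughly exponential in $q_\tau$, the number of normalized adjacency eigenvalues below $-\tau$. We prove a converse for every individual graph of bounded chromatic number, and hence for every bipartite graph. The only change made to the graph is to split vertices into twins. Splitting preserves the continuous objective and the nonzero spectrum, and the converse is false without it. Fix $\tau,\eta>0$, a bound on the chromatic number, and a polynomial bound on the integer weights. There is a constant $\varepsilon>0$ such that every sufficiently large $n$-vertex graph with $q_\tau\ge n^\eta$ has a polynomial-size splitting on which a $(1-\varepsilon)$ approximation needs $2^{q_\tau/n^\eta}$ independence queries. Consequently, for every family of such graphs, the optimal exponent $a$ of a $2^{n^a}$-query approximation scheme on its splittings equals the growth exponent of its threshold rank. Under the Exponential Time Hypothesis, the same holds for running time and partition matroids, provided the family is efficiently constructible and its rank growth is regular. The query classification extends to arbitrary graphs when edges may be converted into vertex rewards; positive eigenvalues then govern it. For vertex- and edge-transitive graphs with least normalized eigenvalue $-\tau$ of multiplicity $q$, the factor $1-\tau/50$ already needs $2^{\Omega(q)}$ queries on a uniform splitting.
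\end{abstract}

\section{Introduction and prior work}
In matroid-constrained coverage, one chooses an independent set of vertices and collects the weight of all edges that it touches, plus a nonnegative reward for each chosen vertex. A $3/4$ approximation is available on all graphs~\cite{HS23}. Rezazadeh~\cite{Rez26} asked which interactions between the graph and the matroid allow more. His algorithm enumerates a grid on the directions in which the normalized adjacency matrix is substantially negative and handles the other directions by concave optimization. If $q_\tau$ eigenvalues lie below $-\tau$, it attains the factor $1-\tau$ in time $(2+q_\tau/\tau)^{O(q_\tau+1)}$ times a polynomial. We call $q_\tau$ the negative threshold rank.

That theorem gives a sufficient condition for tractability. It leaves open whether the threshold rank measures the difficulty of the problem or only the cost of one algorithm. A single hard family cannot settle this question, since other graphs with the same rank might be easy for unrelated reasons. What is needed is a lower bound that starts from a prescribed graph.

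We prove such a bound for all graphs of bounded chromatic number. Return probabilities of a random walk locate almost $q_\tau$ disjoint vertex sets, each retaining a constant fraction of its incident weight. Pairs of these sets become blocks whose contribution is bilinear and invariant under a change of sign. We have no control over the inside of a block. We therefore use its own best response as the signal that the matroid hides or tests.

\subsection{Summary of results and computational model}
Theorem~\ref{thm:main} gives two lower bounds on splittings of a given graph. The first counts independence queries and needs no complexity assumption. The second embeds satisfiability using explicitly listed partition matroids. Both lose only a factor $n^\eta$ in the threshold rank when the weights are polynomially bounded.

Together with the upper bound, this determines the complexity exponent of every family with bounded chromatic number and polynomially bounded integer weights:
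\[
 \text{query exponent on splittings}
 \;=\;\sup_{\tau>0}\ \limsup_{n\to\infty}\frac{\log(1+q_\tau)}{\log n}.
\]
Corollary~\ref{cor:exponent} states this precisely and gives its counterpart for running time. Corollary~\ref{cor:host} removes the coloring assumption for families in which edges may be converted into rewards. Theorem~\ref{thm:symmetric} treats highly symmetric graphs of any chromatic number. There the factor $n^\eta$ disappears and the loss in the ratio is linear in the least eigenvalue.

\subsection{Earlier work and borrowed ideas}
Algorithms parameterized by threshold rank go back to subspace enumeration and semidefinite hierarchies~\cite{ABS15,BRS11,GS11}. For unconstrained problems, large rank need not imply hardness. Max-Cut, for example, is easy on a disjoint union of small graphs. Our result shows that a matroid constraint removes this possibility for the graphs considered here. The closest model for its form is Marx's theorem that, under the Exponential Time Hypothesis, treewidth algorithms for binary constraint satisfaction are nearly optimal on every recursively enumerable class of graphs~\cite{Marx10}.

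Exponential lower bounds for matroid oracles are classical~\cite{JK82}. For coverage, Rezazadeh~\cite{Rez26b} constructs an integrality gap for a moment relaxation on disjoint four-cycles. In that construction the graph is chosen to suit the argument.

Two of our ingredients come from earlier work. The extraction of one poorly expanding set from a random walk is the method of Arora, Barak, and Steurer~\cite{ABS15}. We add a trace potential that counts how many disjoint sets can be extracted. Higher-order Cheeger inequalities~\cite{LOT14,LRTV12} also produce many disjoint sets, but they are informative only for eigenvalues very close to one. The function that hides a sign vector in Section~\ref{sec:oracle} is that of Feige, Mirrokni, and Vondr\'ak~\cite{FMV11}; see also~\cite{Von13}. They hide it in the objective. Here the objective is public and the function defines the constraint.

\paragraph{Order of the argument.}
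Section~\ref{sec:problem} states the theorems. Sections~\ref{sec:peel} and~\ref{sec:blocks} turn eigenvalues into blocks. Sections~\ref{sec:oracle} and~\ref{sec:partition} derive the two lower bounds, and Section~\ref{sec:symmetric} treats symmetric graphs. The classification and examples follow in Section~\ref{sec:consequences}.

\section{Problem and the prescribed-graph theorems}\label{sec:problem}
An instance $G$ is a graph on a set $V$ of $n$ vertices, without self-loops, with nonnegative rational edge weights $w_{vv'}$ and rewards $\ell_v$. For $S\subseteq V$, let $w(S)$ be the total weight of edges with both ends in $S$. Put
\[
 b_v=\ell_v+\sum_{v'}w_{vv'},\qquad f(S)=b(S)-w(S).
\]
Thus $f(S)$ is the reward of $S$ plus the weight that it covers. We assume that all $b_v$ are positive and write $\Delta=\max_vb_v/\min_vb_v$. Given a matroid on $V$, let $\OPT$ be the maximum of $f$ over independent sets. A \emph{$(1-\varepsilon)$-solution} is an independent set of value at least $(1-\varepsilon)\OPT$. Since $f$ is monotone, extending such a set to a basis preserves this property.

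Let $A$ be the weighted adjacency matrix, $D=\diag(b)$, and $\bar A=D^{-1/2}AD^{-1/2}$. The eigenvalues of $\bar A$ lie in $[-1,1]$. Let $q_\tau(G)$ count those below $-\tau$. The multilinear extension of $f$ is
\[
 F(x)=b^\top x-\tfrac12x^\top Ax .
\]
Every point $x$ of a matroid base polytope can be rounded to a basis of value at least $F(x)$~\cite[Appendix~A.3]{Rez26}.

We use the following upper bound as a cited result.

\begin{theorem}[Spectral upper bound, {\cite[Theorem~6.4]{Rez26}}]\label{thm:upper}
For rational $0<\tau\le1/2$ and any matroid given by an independence oracle, a $(1-\tau)$-solution can be found deterministically with time and query complexity $(2+q/\tau)^{O(q+1)}N^{O(1)}$. Here $q=q_\tau(G)$ and $N$ is the input length.
\end{theorem}
To obtain this form, note that $A+\tau D$ has at most $q$ negative directions on any subspace. The threshold $\tau_q$ of~\cite{Rez26} is therefore at most $\tau$, and its loss term is at most $\tau/2$. Run that algorithm with accuracy $\tau/2$.

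\subsection{Spectrum-preserving splitting}
No converse can hold for the unmodified graph. A perfect matching has $n/2$ eigenvalues equal to $-1$, yet its coverage problem is weighted matroid intersection. We therefore allow vertices to be divided.

A \emph{splitting} of $G$ replaces each vertex $v$ by clones with positive rational shares that sum to one. A clone of share $\alpha$ has reward $\alpha\ell_v$. Clones of $v$ and $v'$ with shares $\alpha$ and $\alpha'$ are joined by an edge of weight $\alpha\alpha'w_{vv'}$. If $x_v$ is the total share selected at $v$, the selected clones have value exactly $F(x)$. The normalized adjacency matrix of the splitting is $J\bar AJ^\top$, where the isometry $J$ has the square roots of the shares as its nonzero entries. Hence splitting changes neither $q_\tau$ nor the exponential factor in Theorem~\ref{thm:upper}.

\begin{theorem}[Lower bounds on a prescribed graph]\label{thm:main}
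Fix an integer $c\ge2$ and rationals $0<\tau\le1/2$ and $0<\eta\le1$. There are $n_0$ and $\varepsilon\ge(\tau^{1/\eta}/c)^{C}$, with $C$ absolute, such that the following holds. Let $G$ be any instance with $n\ge n_0$ vertices and a proper $c$-coloring, and suppose that
\[
 k:=\frac{q_\tau(G)}{n^\eta\log_2(2\Delta)}\ge1 .
\]
\begin{enumerate}[label=(\alph*)]
\item There is a splitting $G'$, of encoding length polynomial in that of $G$, with the following property. Every randomized algorithm that finds a $(1-\varepsilon)$-solution with probability at least $2/3$ for every matroid on $G'$ makes at least $2^k$ independence queries in the worst case.
\item There is a deterministic polynomial-time procedure that, given $G$, its coloring, and a 3-CNF formula with at most $k$ clauses, decides whether the formula is satisfiable. It makes two calls to a routine returning $(1-\varepsilon)$-solutions for splittings of $G$ under explicitly listed partition matroids.
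\end{enumerate}
\end{theorem}
In part (a), the algorithm knows $G'$ and may use unlimited computation. Symmetry permits a sharper statement about the least eigenvalue.

\begin{theorem}[Symmetric graphs]\label{thm:symmetric}
There are absolute constants $c_0,q_0>0$ with the following property. Let $G$ be an unweighted graph without rewards that is distance-regular, or both vertex- and edge-transitive. Suppose that the least eigenvalue $-\tau$ of $\bar A$ has multiplicity $q\ge q_0$. Split every vertex into $2n$ equal clones. Finding a $(1-\tau/50)$-solution with probability at least $2/3$ for every matroid on this splitting requires at least $2^{c_0q}$ independence queries.
\end{theorem}

\begin{table}[ht]\centering\small
\begin{tabular}{@{}ll@{}}\toprule
Symbol & Role\\\midrule
$\sigma_0$ & Fraction of singleton value retained inside an extracted set\\
$m,\ 2K$ & Number of blocks and number of left atoms in a block\\
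$Y_i$ & Response vectors available to block $i$\\
$\mu$ & Guaranteed strength of the best response\\
$\beta$ & Error tolerance, chosen much smaller than $\mu$\\\bottomrule
\end{tabular}
\caption{Parameters in the proof of Theorem~\ref{thm:main}. The numbers $\sigma_0,\mu,\beta$ depend only on $c,\tau,\eta$.}
\end{table}

\section{From eigenvalues to disjoint sets}\label{sec:peel}
Deleting a set of vertices can destroy as many large eigenvalues as the set has vertices. Interlacing is therefore too weak to support repeated extraction. We instead charge each deletion to the trace of a matrix power. Starting the walk at a vertex of greatest return density keeps the charge bounded, whatever the size of the set.

\begin{lemma}[Peeling by return probability]\label{lem:peel}
Suppose that $\bar A$ has at least $q\ge1$ eigenvalues of absolute value at least $\tau$. Let $t\ge1$ be an integer and let $\kappa>0$ satisfy $\kappa^{2t}\le\tau^{2t}/(4tn)$. Then there are at least $q\tau^{2t}\kappa^2/(128t)$ disjoint nonempty sets $S\subseteq V$ with
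\[
 w(S)\ge\kappa^4b(S)/64 .
\]
For rational data they can be found in time polynomial in $t$ and the input length.
\end{lemma}
\begin{proof}
Maintain a set $U$, initially $V$, and put $p(v)=(\bar A_U^{2t})_{vv}$, where $\bar A_U$ is the principal submatrix on $U$. The trace of $\bar A_U^{2t}$ is a sum of nonnegative weights of closed walks. A walk meeting $S$ does so at one of its $2t$ positions. Deleting $S$ from $U$ therefore lowers the trace by at most $2t\,p(S)$.

If some vertex has $p(v)\le\tau^{2t}/(4tn)$, delete it. Otherwise choose $o\in U$ maximizing $p(o)/b_o$. We find a set $S\subseteq U$ with the required internal weight and $p(S)\le32/\kappa^2$.

All matrices below are restricted to $U$. Write $\|\phi\|_b^2=\sum_vb_v\phi_v^2$, and define
\[
 \phi_j=(D^{-1}A)^j\one_{\{o\}}/b_o .
\]
These vectors are nonnegative and satisfy $b^\top\phi_j\le1$, because the row sums of $A$ are at most $b$. The numbers $\|\phi_j\|_b^2=(\bar A_U^{2j})_{oo}/b_o$ are nonincreasing, from $1/b_o$ at $j=0$ to $p(o)/b_o\ge\kappa^{2t}/b_o$ at $j=t$. Thus $\|\phi_{j+1}\|_b^2\ge\kappa^2\|\phi_j\|_b^2$ for some $j<t$. Put $\phi=\phi_j+\phi_{j+1}$. Since $A\phi_j=D\phi_{j+1}$,
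\[
 \phi^\top A\phi\ge2\|\phi_{j+1}\|_b^2\ge\tfrac12\kappa^2\|\phi\|_b^2,\qquad
 b^\top\phi\le2,\qquad \|\phi\|_b^2\ge p(o)/b_o .
\]

Let $\xi=\kappa^2\|\phi\|_b^2/16$ and $\psi=(\phi-\xi)_+$. We have $\phi_v\phi_{v'}-\psi_v\psi_{v'}\le\xi(\phi_v+\phi_{v'})$, so
\[
 \psi^\top A\psi\ge\phi^\top A\phi-4\xi\ge\tfrac14\kappa^2\|\phi\|_b^2\ge\tfrac14\kappa^2\|\psi\|_b^2 .
\]
In particular $\psi\ne0$. Its support $T$ satisfies $b(T)\le2/\xi\le32b_o/(\kappa^2p(o))$. The choice of $o$ now gives $p(T)\le32/\kappa^2$.

By the Cauchy--Schwarz inequality,
\[
 \sum_{v,v'}A_{vv'}\min(\psi_v^2,\psi_{v'}^2)
 \ge\frac{(\psi^\top A\psi)^2}{\sum_{v,v'}A_{vv'}\max(\psi_v^2,\psi_{v'}^2)}
 \ge\frac{(\psi^\top A\psi)^2}{2\|\psi\|_b^2}
 \ge\frac{\kappa^4}{32}\|\psi\|_b^2 .
\]
For $S_r=\{v:\psi_v^2>r\}$, the left side is $\int_0^\infty2w(S_r)\,dr$, while $\|\psi\|_b^2=\int_0^\infty b(S_r)\,dr$. Some nonempty $S_r\subseteq T$ therefore has $w(S_r)\ge\kappa^4b(S_r)/64$. Record it, delete it, and continue until $U$ is empty.

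The initial trace is at least $q\tau^{2t}$. Deletions of single vertices remove at most $\tau^{2t}/2$ in total, and each recorded set removes at most $64t/\kappa^2$. This proves the count. Finally, $p(v)$ is a diagonal entry of $(D^{-1}A)^{2t}$, so every step uses rational arithmetic.
\end{proof}

A walk of logarithmic length makes the retained fraction constant.

\begin{corollary}[Almost one set per eigenvalue]\label{cor:peel}
Fix rationals $0<\tau\le1/2$ and $0<\eta\le1$. There is $\sigma_0=\tau^{O(1/\eta)}$ such that, for all large $n$, an instance with $q$ eigenvalues of absolute value at least $\tau$ has at least $qn^{-2\eta/3}$ disjoint nonempty sets with $w(S)\ge\sigma_0b(S)$. They can be found in polynomial time.
\end{corollary}
\begin{proof}
Let $t$ be the least positive integer with $\tau^{2t}\le n^{-\eta/2}$, and let $\kappa=\tau^{2+\lceil2/\eta\rceil}$. Then $\kappa^{2t}\le\tau^{2t}4^{-t}n^{-1}\le\tau^{2t}/(4tn)$. Also $\tau^{2t}\ge\tau^2n^{-\eta/2}$ and $t=O(\log n)$. Apply Lemma~\ref{lem:peel} and put $\sigma_0=\kappa^4/64$.
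\end{proof}

\section{A bilinear form on sign-symmetric blocks}\label{sec:blocks}
The linear part of coverage is larger than the quadratic part that carries the hardness. We remove it by splitting vertices into portions of equal marginal value, so that exchanging two portions has no first-order effect.

From now on, $\|y\|$ is the \emph{average} absolute value of the entries of $y$, and $\langle z,y\rangle$ is the average of the products $z_ay_a$.

\begin{proposition}[Block form]\label{prop:blocks}
Let $G$ have a proper $c$-coloring and $m_0\ge1$ disjoint nonempty sets with $w(S)\ge\sigma_0b(S)$. For rational $0<\beta<1$, put
\[
 \sigma=\frac{\sigma_0}{2c^2},\qquad \mu=\frac{\sigma^2}{32},\qquad
 \varepsilon=\frac{\beta\sigma}{8},\qquad K=\lceil2n/\sigma\rceil .
\]
There are $m\ge\beta\sigma m_0/(64\log_2(4n\Delta))-C_\beta$ blocks, where $C_\beta$ depends only on $\beta$. Block $i$ has a set $U_i$ of $2K$ atoms and a finite set $Y_i\subseteq[-1,1]^{U_i}$ of responses. They have the following properties.
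\begin{enumerate}[label=(\roman*)]
\item $Y_i=-Y_i$, every $y\in Y_i$ has $|\avg y|\le\beta$, and $\lambda_i:=\max_{y\in Y_i}\|y\|\ge\mu$.
\item Let $U$ be the union of the sets $U_i$ over a nonempty subfamily of blocks, and let $h\ge1$ be an integer. There is a splitting $G'$ whose ground set contains $U\times[h]$, together with a partition matroid $P$ on its remaining elements. Each basis of $P$ determines a vector $y\in\prod_iY_i$, and every such vector occurs.
\item Let $M$ be any matroid on $U\times[h]$. For a basis of $M\oplus P$, let $(1+z_a)/2$ be the selected fraction of $\{a\}\times[h]$, and call $\langle z,y\rangle$ its \emph{score}. Every basis that is a $(1-\varepsilon)$-solution has score within $2\beta$ of the maximum score.
\end{enumerate}
For fixed $\sigma$ and $\beta$, the construction takes time polynomial in $h$ and the input length.
\end{proposition}
\begin{proof}
\emph{Comparable bipartite pieces.}
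At least $m_1=\lceil m_0/\log_2(4n\Delta)\rceil$ of the sets have $b(S)\in(\Lambda/2,\Lambda]$ for a common $\Lambda$. Keep $m_1$ of them. In each, some two color classes span weight at least $2\sigma\Lambda$. Discard the other classes and all vertices with $b_v<\sigma\Lambda/n$. What remains is a \emph{piece} with independent sides $L,R$ such that
\[
 b(L\cup R)\le\Lambda,\qquad w(L\cup R)\ge\sigma\Lambda .
\]

\emph{Few edges between pieces.}
The total weight between different pieces is at most $m_1\Lambda/2$. Put $\rho=\beta\sigma/16$. Repeatedly remove the piece with the greatest weight to the others, until $m_2=\lceil\rho m_1\rceil$ remain. With $j$ pieces present, a removal multiplies the total by at most $1-2/j$. The final total is zero if $m_2=1$, and otherwise it is at most
\[
 \frac{m_1\Lambda}{2}\cdot\frac{m_2(m_2-1)}{m_1(m_1-1)}\le\rho m_2\Lambda .
\]
At least half of the remaining pieces have weight at most $4\rho\Lambda=\beta\sigma\Lambda/4$ to the others. Keep only those.

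\emph{Atoms.}
For a vertex $v$ of a piece, let $g_v$ be $b_v$ minus half the weight from $v$ into its own piece. Then $b_v/2\le g_v\le b_v$, and each side $T$ has $\sigma\Lambda/2\le g(T)\le\Lambda$. The numbers $Kg_v/g(T)$, for $v\in T$, are at least one. Round them up or down to integers $n_v$ with sum $K$; each changes by a factor of at most two.

Put $\gamma=\sigma\Lambda/(4K)$. Give $v$ exactly $n_v$ \emph{atoms}, each of share $\gamma/g_v$. Their total share lies in $[\sigma/8,1]$. Divide any remaining share into two equal clones, which form a part of $P$ with capacity one.

For a left atom $a$ of $v$ and a right atom $a'$ of $v'$ in the same piece, set $B_{aa'}=\gamma w_{vv'}/(2g_vg_{v'})$. The row sum at $a$ is at most $b_v/(2g_v)\le1$, and the same bound holds for columns. The sum of all entries is at least $(\sigma/8)^2\sigma\Lambda/(2\gamma)=\mu K$.

If a fraction $(1+z_a)/2$ of each atom $a$ is selected, then $x_v=\frac12+\frac{\gamma}{2g_v}\sum_{a\text{ of }v}z_a$. Ignoring edges to other pieces, expansion around $x=\frac12$ shows that the piece contributes a constant plus
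\begin{equation}\label{eq:piece}
 \frac\gamma2\Bigl(\sum_az_a-z_L^\top Bz_R\Bigr).
\end{equation}

\emph{Pairing.}
Order the right atoms of each piece by their column sums. Let $H=\lceil2/\beta\rceil$. For $j=1,\dots,H$, record the fraction of column sums that are at least $j/H$, rounded down to a multiple of $1/H$. There are at most $C_\beta=(H+1)^H$ records. Two pieces with equal records have column-sum vectors at $\ell_1$ distance at most $2K/H\le\beta K$. Indeed, after rounding the entries down to multiples of $1/H$ the distance is at most $K/H$, and the remainders contribute at most $K/H$.

Pair pieces with equal records. Each pair is a block, and the number of blocks is as stated. Let $B,B'$ be the two matrices of block $i$, and let $U_i$ consist of its left atoms. The $j$th right atoms of its two pieces form a part of $P$ with capacity one. A basis of $P$ thus gives $z_R=-\zeta$ in the first piece and $z_R=\zeta$ in the second, for an arbitrary $\zeta\in\{\pm1\}^K$. Define
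\[
 Y_i=\{(B\zeta,-B'\zeta):\zeta\in\{\pm1\}^K\}.
\]
The bound on $|\avg y|$ follows from the closeness of the column sums. The choice $\zeta=\one$ gives $\lambda_i\ge\mu$. This proves (i).

\emph{Value and score.}
Take a subfamily of $m'$ blocks. Split each of its left atoms into $h$ equal clones. Leave all vertices outside its pieces unsplit, in a part of $P$ with capacity zero. This proves (ii).

The sum $\sum_{a\in U}z_a$ is the same for all bases of $M$, and the right atoms contribute zero to the linear term. By~\eqref{eq:piece}, the value of a basis is
\[
 \text{constant}+W_0\langle z,y\rangle-E,\qquad W_0=\gamma Km'=\sigma\Lambda m'/4,
\]
where $E$ comes from edges between pieces and satisfies $0\le E\le\beta W_0$. Moreover, $\varepsilon\OPT\le2\varepsilon m'\Lambda=\beta W_0$. These two errors give (iii).
\end{proof}

\paragraph{Choice of parameters.}
For Theorem~\ref{thm:main}, take $\sigma_0$ from Corollary~\ref{cor:peel} and set
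\begin{equation}\label{eq:beta}
 \nu=\frac{\mu}{20},\qquad
 \beta=\min\Bigl\{\frac{\mu^2}{1000},\ \frac{\delta_0\nu^6}{40d}\Bigr\},
\end{equation}
where $\delta_0$ and $d$ are the absolute constants of Lemma~\ref{lem:pcp}. The resulting $\varepsilon$ is at least $(\tau^{1/\eta}/c)^C$ for an absolute $C$. We have $m_0\ge kn^{\eta/3}\log_2(2\Delta)$ and $\log_2(4n\Delta)\le2\log_2(2n)\log_2(2\Delta)$. Since $k\ge1$, for large $n$ the number of blocks satisfies
\begin{equation}\label{eq:m}
 m\ge kn^{\eta/4}\ge1/\beta .
\end{equation}

\section{Hidden signs and the query bound}\label{sec:oracle}
We construct a reference matroid and a family of relaxations indexed by sign vectors. A query distinguishes a relaxation from the reference only if it is correlated with the signs.

\subsection{The matroids}
Let $U$ be a set of size $u$ and let $e\ge1$ be an integer. For $s\in\{\pm1\}^U$ with $|s(U)|<e$, define
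\begin{equation}\label{eq:rank}
 r_0(X)=u|X|+|X|(u-|X|),\qquad r_s(X)=r_0(X)+(|s(X)|-e)_+^2
 \qquad(X\subseteq U).
\end{equation}
Up to the modular term, these are the functions of~\cite{FMV11}. Every mixed second difference of $r_0$ is $-2$. Those of the added term lie in $[-2,2]$, so $r_s$ is submodular. For both functions, the marginal value of an element is $2u-1$ at the empty set and $1$ at the complement of that element. Both are therefore monotone.

For $r\in\{r_0,r_s\}$, call $I\subseteq U\times[2u]$ independent if $|I\cap(X\times[2u])|\le r(X)$ for every $X\subseteq U$. By Edmonds' theory of integral polymatroids~\cite{Edm70}, this defines matroids $M_0$ and $M_s$. The count vectors of their bases are exactly the integer points of the respective base polytopes. Both matroids have rank $u^2$, and every basis of $M_0$ is a basis of $M_s$.

\begin{lemma}[Hiding]\label{lem:hide}
Let $P$ be a fixed matroid on further elements. Suppose that a random admissible $s$ satisfies $\Pr[|s(X)|>e]\le p$ for every $X\subseteq U$. Suppose also that, for every $s$ in the support, no basis of $M_0\oplus P$ is a $(1-\varepsilon)$-solution for $M_s\oplus P$. Then an algorithm that makes at most $Q$ queries and succeeds with probability at least $2/3$ on every matroid has $Q+1\ge2/(3p)$.
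\end{lemma}
\begin{proof}
Fix the random bits and run the algorithm on $M_0\oplus P$. Its queries and output form a list of at most $Q+1$ sets that does not depend on $s$. If each listed set has the same status in both matroids, the run on $M_s\oplus P$ is identical. Its output is then either dependent or contained in a basis of $M_0\oplus P$, so the run fails.

A set whose status differs is independent in $M_s\oplus P$ and violates a constraint of $r_0$. For each listed set that violates such a constraint, fix one violated $X$. A difference in status requires $r_s(X)>r_0(X)$, which has probability at most $p$. A union bound and an average over the random bits complete the proof.
\end{proof}

\subsection{The gap}
We cannot describe the best solution under $M_0$, because the blocks are arbitrary. Sign symmetry makes a description unnecessary. Whatever that solution is, it yields exponentially many nearly optimal ones, and the relaxation can improve a randomly chosen one.

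\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use all $m$ blocks, so that $u=2Km$. Take $h=2u$ and $e=\lceil\mu u/40\rceil\le\mu u/20$. For a response $y\in\prod_iY_i$, put $X_t=\{a:y_a>t\}$ and
\[
 \Gamma(y)=\tfrac12\avg_{a,a'\in U}|y_a-y_{a'}|
 =\frac1{u^2}\int_{-1}^1|X_t|(u-|X_t|)\,dt .
\]
By the greedy algorithm for polymatroids, the best score with response $y$ is $\Gamma(y)$ under $M_0$. Under $M_s$ it is
\begin{equation}\label{eq:lovasz}
 \Gamma(y)+\frac1{u^2}\int_{-1}^1(|s(X_t)|-e)_+^2\,dt .
\end{equation}

Let $y^*$ maximize $\Gamma$, with value $\Gamma^*$. Every response satisfies $\frac12(\|y\|-\beta)\le\Gamma(y)\le\|y\|$. Proposition~\ref{prop:blocks}(i) therefore gives $\|y^*\|\ge\Gamma^*\ge(\mu-\beta)/2$.

Let $s_i^*\in\{\pm1\}^{U_i}$ be positive on the $K$ largest entries of $y_i^*$. Then $\langle s_i^*,y_i^*\rangle$ is the mean absolute deviation of $y_i^*$ from a median. This is at least half its mean absolute deviation from its mean, and hence at least $(\|y_i^*\|-\beta)/2$.

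Choose $\theta\in\{\pm1\}^m$ uniformly, and put $s=(\theta_is_i^*)_i$ and $y^\theta=(\theta_iy_i^*)_i$. The vector $y^\theta$ is a response, and $s(U)=0$. For its level sets,
\[
 \int_{-1}^1s(X_t)\,dt=u\langle s,y^\theta\rangle\ge\frac{u(\mu-3\beta)}4\ge\frac{\mu u}5 .
\]
Thus $\int_{-1}^1(|s(X_t)|-e)_+\,dt\ge\mu u/10$. By the Cauchy--Schwarz inequality, the second term of~\eqref{eq:lovasz} is at least $\mu^2/200\ge5\beta$.

It remains to show that the first term usually changes little. The kernel
\[
 |x+x'|-|x-x'|=2\int_0^\infty\sgn(x)\one[|x|>r]\,\sgn(x')\one[|x'|>r]\,dr
\]
is positive semidefinite. Hence $\avg|y^*_a+y^*_{a'}|\ge\avg|y^*_a-y^*_{a'}|$. For atoms in different blocks, the expectation of $|y^\theta_a-y^\theta_{a'}|$ is the mean of $|y^*_a+y^*_{a'}|$ and $|y^*_a-y^*_{a'}|$. The other pairs form a fraction $1/m$, and for them the same formula errs by at most one. Therefore $\mathbb E\,\Gamma(y^\theta)\ge\Gamma^*-1/(2m)$. Since $\Gamma(y^\theta)\le\Gamma^*$ always, Markov's inequality and~\eqref{eq:m} show that $\Gamma(y^\theta)\ge\Gamma^*-\beta$ with probability at least $1/2$. Condition on this event.

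The maximum score under $M_s$ is now at least $\Gamma^*+4\beta$. By Proposition~\ref{prop:blocks}(iii), no basis of $M_0\oplus P$ is a $(1-\varepsilon)$-solution for $M_s\oplus P$. Before conditioning, $s(X)$ is a sum of $m$ independent symmetric terms of absolute value at most $K$. Hoeffding's inequality gives, after conditioning,
\[
 \Pr[|s(X)|>e]\le4\exp\bigl(-e^2/(2mK^2)\bigr)\le4\exp(-\mu^2m/800).
\]
Lemma~\ref{lem:hide} yields $Q+1\ge\frac16\exp(\mu^2m/800)$. By~\eqref{eq:m}, $Q\ge2^k$ for large $n$. The splitting does not depend on $s$ and has $O(n^4)$ elements.
\end{proof}

\section{Explicit partition matroids}\label{sec:partition}
An explicit matroid cannot hide the signs. Instead, it will require them to satisfy a system of equations. We first record the needed form of the PCP theorem.

\begin{lemma}[Counting equations]\label{lem:pcp}
There are absolute constants $d$ and $\delta_0>0$ and a polynomial-time map from 3-CNF formulas with at most $k$ clauses to systems of equations with the following properties. There are $O(k\log^{O(1)}(2k))$ zero-one variables, each occurring in between $1$ and $d$ equations. Each equation says that two distinct variables sum to $1$ or that five distinct variables sum to $3$. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment violates at least a $\delta_0$ fraction of the equations.
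\end{lemma}
\begin{proof}
The quasilinear PCP theorem~\cite{BS08,Din07} and standard degree reduction~\cite{PY91} give this gap and size for 3-CNF formulas with bounded occurrences and three distinct variables per clause. Introduce a variable for each literal and require complementary literals to sum to $1$. For each clause, require its three literals and two new variables to sum to $3$. This equation can be satisfied exactly when the clause is true. A false clause forces a violation of its own equation or of the equation for one of its variables. Bounded occurrence therefore preserves a constant gap.
\end{proof}

The reduction needs a nearly strongest response in each block, and finding one may itself be hard. The first call to the approximation routine supplies it. We extend each returned set to a basis.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{First call.}
Use all blocks, $h=1$, and the uniform matroid of rank $Km$ on $U$. In each block take a response of norm $\lambda_i$ and a matching sign vector $z_i$. Negating both where necessary keeps the running sum of the entries of $z$ within $[-2K,2K]$. Changing at most $K$ signs then gives a basis. The maximum score is thus at least $\avg_i\lambda_i-1/m$.

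The returned response $y^\circ$ consequently has $\avg_i(\lambda_i-\|y_i^\circ\|)\le3\beta$. At least half the blocks satisfy $\|y_i^\circ\|\ge\lambda_i-6\beta$. Among these, at least $\beta m/6$ have numbers of positive entries that differ by at most $\beta K$. Let $p$ be one of those numbers. We have $0<p<2K$, because $\mu-6\beta>\beta\ge|\avg y_i^\circ|$.

In each of these blocks, change at most $\beta K$ signs of $y_i^\circ$ to obtain $s_i\in\{\pm1\}^{U_i}$ with exactly $p$ positive entries. Then
\begin{equation}\label{eq:cells}
 \langle s_i,y_i^\circ\rangle\ge\lambda_i-7\beta .
\end{equation}
Call the two level sets of $s_i$ the positive and negative \emph{cells} of the block.

\emph{Second call.}
Apply Lemma~\ref{lem:pcp}. Let the system have $m'$ variables, and let variable $i$ occur $d_i$ times. Since $k\le n$, \eqref{eq:m} gives $m'\le\beta m/6$ for large $n$. Assign a different block satisfying~\eqref{eq:cells} to each variable, and use only these blocks. Put $h_0=2(p(2K-p))^4$ and $h=dh_0$.

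Consider an equation requiring $r$ variables to sum to $j$. For each tuple consisting of one atom from each of their positive cells, create $h_0/p^{r-1}$ parts of capacity $j$. Each part contains one unused clone of every atom in the tuple. Do the same for the negative cells, with $h_0/(2K-p)^{r-1}$ parts per tuple and capacity $r-j$. The equation uses exactly $h_0$ clones of every atom of its blocks. For each atom, put the clones that remain after all equations into a part whose capacity is half its size. This defines a partition matroid of polynomial size.

The leftover parts contribute zero to $z$. Hence the score of a basis is
\begin{equation}\label{eq:score}
 \frac1{2Km'dh_0}\sum\pm y_a ,
\end{equation}
where the sum runs over the clones in equation parts, $a$ is the atom of the clone, and the sign is positive for selected clones. Replacing every term by $|y_a|$ gives
\begin{equation}\label{eq:chain}
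 \text{score}\le\frac1{m'd}\sum_id_i\|y_i\|\le\frac1{m'd}\sum_id_i\lambda_i=:T .
\end{equation}

\emph{Decoding.}
Let $y$ be the response returned by the second call. Call an atom \emph{large} if $y_a\ge2\nu$. Give variable $i$ the value $1$ if its positive cell contains at least $2K\nu$ large atoms, and the value $0$ otherwise. Accept if this assignment violates less than a $\delta_0$ fraction of the equations. An unsatisfiable formula is never accepted.

Suppose that the system has a solution $\chi$. Use the responses $(2\chi_i-1)y_i^\circ$. In parts on positive cells select the clones with $\chi_i=1$, and in parts on negative cells select those with $\chi_i=0$. All these capacities are met exactly. By~\eqref{eq:cells}, the score is at least $T-7\beta$. The returned basis therefore has score at least $T-9\beta$, and each inequality in~\eqref{eq:chain} has slack at most $9\beta$.

Call block $i$ \emph{weak} if $\|y_i\|<\mu/2$. The second slack bound shows that at most $18\beta m'd/\mu$ equations contain a weak block. In any other block, the positive part of $y_i$ has average at least $(\mu/2-\beta)/2\ge4\nu$. At least a $2\nu$ fraction of its atoms are then large. Thus a nonweak block with value $1$ has $2K\nu$ large atoms in its positive cell, and one with value $0$ has that many in its negative cell.

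Consider a violated equation without weak blocks. If too many of its variables equal $1$, use its positive cells; otherwise use its negative cells. In either case, the number of these cells with at least $2K\nu$ large atoms exceeds the capacity of the corresponding parts. That capacity is at most three. At least a $\nu^4$ fraction of these parts therefore contain more large atoms than can be selected. There are at least $2K\nu h_0$ parts on these cells, and an unselected large clone loses at least $4\nu$ in the sum in~\eqref{eq:score}. The equation thus contributes at least $4\nu^6/(m'd)$ to the first slack.

In total, the number of violated equations is at most
\[
 \beta m'd\Bigl(\frac{18}\mu+\frac9{4\nu^6}\Bigr)\le\frac{4\beta m'd}{\nu^6}.
\]
There are at least $m'/5$ equations. By~\eqref{eq:beta}, the violated fraction is at most $\delta_0/2$, and the procedure accepts.
\end{proof}

\section{A sharper bound on symmetric graphs}\label{sec:symmetric}
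When the least eigenspace is spread evenly over vertices and edges, no localization is needed. A Gaussian vector in that space provides the hidden signs directly.

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Use~\eqref{eq:rank} with $U=V$ and $e=\lceil n/100\rceil$. We may assume $n\ge q\ge1000$. Let $W$ be the total edge weight and put $\mathcal E(z)=-\avg_{vv'}z_vz_{v'}$, with the average taken over edges. Every point $x=(1+z)/2$ arising from either base polytope has $\avg z=0$. Since $G$ is regular,
\[
 F(x)=\tfrac W4\bigl(3+\mathcal E(z)\bigr),\qquad \mathcal E(z)\le\tau\avg_vz_v^2 .
\]
Under $M_0$, the vector $z$ is a convex combination of permutations of $((n+1-2j)/n)_{j=1}^n$. Hence $\mathcal E(z)\le\tau/3$.

Let $\Pi$ be the projector onto the least eigenspace. Under either symmetry assumption, $\Pi$ is constant on the diagonal and constant on edges. The identities $\tr\Pi=q$ and $\tr(\bar A\Pi)=-\tau q$ show that these constants are $q/n$ and $-\tau q/n$. For independent standard Gaussian vectors $\omega,\omega'$, put
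\[
 s=\sgn\bigl(\sqrt{n/q}\,\Pi\omega+\tfrac13\omega'\bigr).
\]
The two Gaussians at the ends of an edge have correlation $-0.9\tau$. Thus $\mathbb E\,\mathcal E(s)=\frac2\pi\arcsin(0.9\tau)\ge0.57\tau$. Since $\mathcal E(s)\le\tau$, we have $\mathcal E(s)\ge0.45\tau$ with probability at least $1/5$.

For fixed $X$, the conditional mean $\mathbb E[s(X)\mid\omega]$ is an odd function of $\omega$ with Lipschitz constant at most $3n/\sqrt q$. Given $\omega$, the signs are independent. Gaussian concentration and Hoeffding's inequality give
\[
 \Pr[|s(X)|\ge e]\le2\exp\Bigl(-\frac{e^2q}{72n^2}\Bigr)+2\exp\Bigl(-\frac{e^2}{8n}\Bigr)\le4\exp(-q/720000).
\]
Condition on $\mathcal E(s)\ge0.45\tau$ and $|s(V)|<e$. For large $q_0$ this event has probability at least $1/6$.

Let $H=\{v:s_v=1\}$. Average the greedy vertices of $r_s$ over all orders that list $H$ first. The result is constant on $H$ and on its complement, so $z=\alpha(s-\avg s)$ for some $\alpha$. The constraint for $H$ is tight, and $|H|\ge(n-e)/2$. Therefore
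\[
 \alpha=\frac12+\frac{(|H|-e)^2}{2|H|(n-|H|)}\ge1-\frac{3e}n\ge0.967 .
\]
It follows that $\mathcal E(z)=\alpha^2(\mathcal E(s)+(\avg s)^2)\ge0.42\tau$. After rounding, the optimum under $M_s$ exceeds that under $M_0$ by at least $(0.42-\frac13)\tau W/4>\tau W/50$. Since $\OPT\le W$, Lemma~\ref{lem:hide} applies with $\varepsilon=\tau/50$ and $p=24\exp(-q/720000)$.
\end{proof}

With no correction directions, the algorithm of~\cite{Rez26} runs in polynomial time and has loss less than $\tau/2$ on these graphs. On each of them, reducing that loss to $\tau/50$ takes exponentially many queries in $q$.

\section{Classification, examples, and arbitrary graphs}\label{sec:consequences}
We now match the two sides. Throughout this section, a \emph{family} has unbounded vertex counts and integer weights and rewards bounded by a fixed polynomial in $n$. Its spectral exponent is
\[
 \alpha(\mathcal G)=\sup_{\tau>0}\ \limsup_{G\in\mathcal G,\ n\to\infty}\frac{\log(1+q_\tau(G))}{\log n}.
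\]

A \emph{scheme of exponent $a>0$} provides, for every $\varepsilon>0$, an algorithm that finds $(1-\varepsilon)$-solutions on all splittings of members of $\mathcal G$ at cost $2^{O(n^a)}N^{O(1)}$. Here $n$ counts the vertices before splitting, $N$ is the input length, and the constants may depend on $\varepsilon$. The \emph{query exponent} is the infimum of such $a$ for randomized algorithms, arbitrary matroids, and cost measured in queries. The \emph{time exponent} is the infimum for deterministic algorithms, explicit partition matroids, and cost measured in time.

Call $\mathcal G=\{G_1,G_2,\dots\}$ \emph{constructible} if $G_i$ has $i^{1+o(1)}$ vertices and can be computed, with a proper coloring by a bounded number of colors, in time polynomial in $i$. Say that it has \emph{regular growth} if $\log(1+q_\tau(G_i))/\log i$ converges for every $\tau>0$.

\begin{corollary}[The spectral exponent is the complexity exponent]\label{cor:exponent}
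Let $\mathcal G$ be a family of bounded chromatic number.
\begin{enumerate}[label=(\alph*)]
\item Its query exponent equals $\alpha(\mathcal G)$.
\item Suppose that $\mathcal G$ is constructible and has regular growth. Under the Exponential Time Hypothesis, its time exponent equals $\alpha(\mathcal G)$. If $\alpha(\mathcal G)>0$ and $\mathrm P\ne\mathrm{NP}$, its splittings have no polynomial-time approximation scheme under partition matroids.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives a deterministic scheme of every exponent $a>\alpha(\mathcal G)$. Now let $0<a<\alpha(\mathcal G)$. There are admissible $\tau,\eta$ such that $q_\tau(G)\ge n^{a+3\eta}$ for members with arbitrarily large $n$. Since $\log(2\Delta)=O(\log n)$, these members have $k\ge n^{a+\eta}$. Theorem~\ref{thm:main}(a) excludes a query scheme of exponent $a$.

In (b), the same inequality holds for every large $i$. Given a formula with $k'$ clauses, take $i=\lceil k'^{\,1/(a+\eta/2)}\rceil$. For large $k'$, Theorem~\ref{thm:main}(b) applies to $G_i$. A scheme of exponent $a$ would decide satisfiability in time $2^{o(k')}$, contrary to the Exponential Time Hypothesis and the sparsification lemma~\cite{IPZ01}. A polynomial-time scheme would decide it in polynomial time.
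\end{proof}

\paragraph{Examples.}
Fix $r\ge2$, and take the bipartite double cover of the Hamming graph on $[D_0]^r$ as $D_0$ grows. Its normalized eigenvalues are $\pm(1-jD_0/(r(D_0-1)))$ for $0\le j\le r$, with multiplicities $\binom rj(D_0-1)^j$. For $\tau<1/r$ this gives $q_\tau=\Theta(D_0^{r-1})$, so the exponent is exactly $1-1/r$. For $r=2$, these are connected bipartite graphs with spectral gap at least $1/2$, the class on which~\cite{Rez26} obtains $5/6-\varepsilon$ in polynomial time. The exponent of an approximation scheme on this family is $1/2$.

Hypercubes have $q_\tau=n^{1-\Theta(\tau^2)}$ for fixed $0<\tau\le1/2$. Every fixed accuracy is therefore attainable in subexponential time, but their query exponent is one.

\subsection{Removing the coloring assumption}
A set of large internal weight need not have a substantially negative eigenvalue; a clique is an example. This obstacle disappears if edges may be turned off. A \emph{subinstance} of $G$ deletes some edges and adds the weight of each deleted edge to the rewards at both of its ends. The singleton values are unchanged.

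Let $q^+_\tau(G)$ count the eigenvalues of $\bar A$ above $\tau$, and define $\alpha^+$ from $q^+_\tau$ as $\alpha$ was defined from $q_\tau$. Comparisons between the two ends of the spectrum appear in~\cite{BHSV25}; the one needed here follows from Corollary~\ref{cor:peel}.

\begin{corollary}[Arbitrary graphs with edge conversion]\label{cor:host}
For every family $\mathcal G$, the family of all subinstances of its members has query exponent $\alpha^+(\mathcal G)$.
\end{corollary}
\begin{proof}
Fix $\tau,\eta$, and let $\sigma_0$ be as in Corollary~\ref{cor:peel}. A large subinstance $G_1$ of $G$ has $m\ge q_\tau(G_1)n^{-\eta}$ disjoint sets with $w(S)\ge\sigma_0b(S)$. The same inequalities hold in $G$. The vectors $D^{1/2}\one_S/\sqrt{b(S)}$ are orthonormal, and the quadratic form of $\bar A$ is at least $2\sigma_0$ on each. Also $\bar A\preceq\sigma_0I+\Pi$, where $\Pi$ is a projector of rank $q^+_{\sigma_0}(G)$. Summing gives $q^+_{\sigma_0}(G)\ge\sigma_0m$. Since $\eta$ is arbitrary, Theorem~\ref{thm:upper} proves the upper bound.

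Conversely, $G$ has at least $q_\tau^+(G)n^{-\eta}$ such sets. In each, keep the edges of a cut carrying at least half its internal weight, and convert all other edges of $G$. The resulting subinstance is bipartite, and its adjacency matrix is block diagonal. The signed indicator of each cut shows that its block has a normalized eigenvalue at most $-\sigma_0$. The bipartite subinstances therefore have spectral exponent at least $\alpha^+(\mathcal G)$. Apply Corollary~\ref{cor:exponent}(a).
\end{proof}

\section{Dependencies and scope}
The query lower bounds use only standard polymatroid theory, rounding, and concentration inequalities. The explicit lower bound also uses the quasilinear PCP theorem, and its reduction is a Turing reduction with two calls. The upper bounds in Section~\ref{sec:consequences} rest on Theorem~\ref{thm:upper}. No step relies on numerical experiments.

\paragraph{What remains open.}
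Theorem~\ref{thm:main} says nothing when $q_\tau=n^{o(1)}$. It therefore determines the exponent of an approximation scheme but does not characterize polynomial-time schemes. Its loss $\varepsilon$ is much smaller than $\tau$, so it does not determine the best ratio for a fixed rank budget. Its splittings generally have unequal shares, even when $G$ is unweighted. For graphs of unbounded chromatic number, we prove a converse only with symmetry or with edge conversion. We do not know whether the negative threshold rank alone determines the exponent in that case.

\end{document}
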